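# Estimating the Pickands dependence function in arbitrarily many dimensions: sharp uniform rates and a functional limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate Capéraà–Fougères–Genest estimator of the Pickands dependence function is known to be uniformly consistent and asymptotically normal for a fixed, finite number of variables. We allow arbitrarily many variables, even infinitely many. For independent observations from an extreme value distribution with known margins, the expected uniform error on the logarithmic scale is at most $Cn^{-1/2}\sum_{k\le n}w_k/\sqrt k$. Here $C$ is universal, and $w_k$ measures how well an observation can be approximated by $k$ max-linear factors. A functional central limit theorem holds when the series converges. Over the class of laws with $w_k\le v_k$, where $v_k\le1$ is nonincreasing and $v_3>0$, the bound is minimax up to a constant depending only on $v_3/v_1$, and the series condition cannot be weakened. For the Brown–Resnick field with variogram $|t|^{2H}$ on $[0,1]^d$, the functional limit theorem holds exactly when $d=1$ and $H>1/2$, or $H=1$ and $d\le3$. For these fields, estimating the margins by ranks changes the log-estimator by $O_p(n^{-1/2})$ uniformly.

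*AMS subject classification:* 62G32; 62G20; 60F17

*Keywords:* Brown–Resnick field; Dependence function; Empirical process; Max-linear approximation; Minimax rate

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of $X=(X(t))_{t\in T}$, where $T$ is a finite or countable set of $p\le\infty$ coordinates, for instance gauging stations. Assume that the margins $F_t$ are continuous and that every finite-dimensional copula of $X$ is an extreme value copula. The variables $G(t)=-\log\{-\log F_t(X(t))\}$ have the standard Gumbel distribution $\Lambda$. Let $S$ be the set of finitely supported probability vectors on $T$, and put
$$f_s(G)=\max_t\{G(t)+\log s_t\},\qquad s\in S.$$
The dependence function $A$ of Pickands [17] is determined by
$$P\{f_s(G)\le y\}=\exp\{-e^{-y}A(s)\},\qquad y\in\mathbb R. \tag{1.1}$$

Zhang, Wells and Peng [21] extended the bivariate estimator of Capéraà et al. [4] (the CFG estimator) to finite $p$. Assuming known margins and bounded first derivatives of $A$, they proved uniform consistency and pointwise asymptotic normality. Gudendorf and Segers [11] removed the condition on the derivatives and obtained weak convergence of the whole process. Rank-based versions are treated under smoothness conditions by Genest and Segers [9], Gudendorf and Segers [12] and Berghaus et al. [2].

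All these results keep $p$ fixed and finite. They give no information when the stations outnumber the years of record, or when a whole field is observed. A related line of work concerns threshold estimators in the domain of attraction. There, Goix et al. [10] give uniform bounds based on the Vapnik–Chervonenkis (VC) dimension $p$ of orthants, Bücher et al. [3] give linearizations in high dimensions, and de Haan and Lin [5] prove consistency in $C[0,1]$.

We show that the uniform error of the CFG estimator is controlled by a sequence of approximation numbers of the law of $G$, whatever the value of $p$. The resulting bound is minimax over classes defined by these numbers, with no logarithmic loss. The same numbers give a condition for the functional central limit theorem in infinite dimension, which is sharp over these classes. For Brown–Resnick fields with a power variogram, we determine exactly when that theorem holds.

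Several ideas come from other areas. Approximation by maxima of shifted fixed functions is the max-plus finite element method [1]. The count in Lemma 1 is familiar in tropical convexity [6]. Multiscale bounds, and lower bounds obtained from bumps at the sample points, go back to Dudley [8]. The exponents in Section 3 also occur in empirical optimal transport, where Hundrieser et al. [13] exploit the fact that a conjugation of the type $s\mapsto f_s$ is a contraction. Our minimax construction uses the Wasserstein distance on a tree [15], and one estimate adapts an argument of Molchan [16].

Section 2 defines the approximation numbers and states the general results. Section 3 applies them to random fields. The Appendix contains the proofs.

## 2. The estimator and the main results

Let $G_i$ be the Gumbel transform of $X_i$. For $s\in S$ and weights $\lambda\in S$, define
$$\log\hat A_\lambda(s)=\frac1n\sum_{i=1}^n\Big\{f_s(G_i)-\sum_t\lambda_tG_i(t)\Big\}. \tag{2.1}$$
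For finite $p$ and $\lambda=\lambda(s)$, this is the estimator of [21]; see [11, Eq. (2.9)]. By (1.1), the mean of (2.1) is $\log A(s)$.

A *$k$-factor approximation* of $G$ is a vector of the form
$$G'(t)=\max_{1\le m\le k}\{Z_m+b_m(t)\},\qquad t\in T.$$
The functions $b_m:T\to[-\infty,\infty)$ are deterministic. The $Z_m$ are arbitrary real random variables defined jointly with $G$, and they may be dependent. The *max-linear widths* of $G$ are
$$w_k=\inf_{G'}\Big\{E\sup_t|G(t)-G'(t)|^2\Big\}^{1/2},\qquad k\ge1, \tag{2.2}$$
where the infimum is over all $k$-factor approximations. They are nonincreasing in $k$, and they do not increase when coordinates are deleted.

Suppose $T$ is partitioned into cells $T_1,\dots,T_k$. Take $Z_m=G(t_m)$ for some $t_m\in T_m$, and take $b_m=0$ on $T_m$ and $b_m=-\infty$ elsewhere. Writing $\operatorname{osc}$ for supremum minus infimum, we get
$$w_k^2\le E\max_m(\operatorname{osc}_{T_m}G)^2. \tag{2.3}$$
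Other choices of $b_m$ can do much better, as Section 3 will show.

For a sequence $v=(v_k)$, write
$$r_n(v)=\frac1{\sqrt n}\sum_{k=1}^n\frac{v_k}{\sqrt k}.$$
Weak convergence and outer expectations are understood as in [20].

**Theorem 1.** *Let $T$ be finite or countable, and suppose that $w_1<\infty$.*

(i) *There is a universal constant $C$ such that, for every $n\ge1$,*
$$E\sup_{s,\lambda\in S}|\log\hat A_\lambda(s)-\log A(s)|\le C\,r_n(w).$$

(ii) *If $w_k\to0$, this supremum tends to zero almost surely.*

(iii) *If $\sum_kw_k/\sqrt k<\infty$, then $\sqrt n\{\log\hat A_\lambda(s)-\log A(s)\}$ converges weakly in $\ell^\infty(S\times S)$ to a tight centered Gaussian process. Its covariances are those of the variables $f_s(G)-\sum_t\lambda_tG(t)$.*

The next theorem shows that the bound and the series condition are sharp. Let $\mathcal P(v)$ be the set of extreme value laws on $T=\mathbb N$ with standard Gumbel margins and $w_k\le v_k$ for all $k$.

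**Theorem 2.** *Let $1\ge v_1\ge v_2\ge\dots\ge0$, with $v_3>0$.*

(i) *There are universal constants $c,C>0$ such that, for every $n\ge1$,*
$$c\,\frac{v_3}{v_1}\,r_n(v)\le\inf_{\hat a}\sup_{\mathcal P(v)}E\sup_{s\in S}|\hat a(s)-\log A(s)|\le C\,r_n(v).$$
*The infimum is over all estimators based on $G_1,\dots,G_n$. The estimator (2.1) attains the upper bound.*

(ii) *If $\sum_kv_k/\sqrt k=\infty$, there is a law in $\mathcal P(v)$ under which, for every deterministic weight function $\lambda:S\to S$,*
$$\sqrt n\sup_{s\in S}|\log\hat A_{\lambda(s)}(s)-\log A(s)|\to\infty\quad\text{in probability}.$$

**Remark 1.** If $p<\infty$, then $w_1<\infty$ and $w_k=0$ for $k\ge p$. Theorem 1 therefore contains Theorem 1 of [21], and also the functional limit theorem of [11] for nonnegative weights summing to one. Because the supremum includes $\lambda$, parts (i) and (ii) also cover weights chosen from the data.

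**Remark 2.** For $v_k=k^{-\beta}$, the minimax rate is $n^{-1/2}$ if $\beta>1/2$, $n^{-1/2}\log n$ if $\beta=1/2$, and $n^{-\beta}$ if $0<\beta<1/2$. The CFG estimator attains each of these rates without knowing $\beta$ or the functions $b_m$.

**Remark 3.** The functional limit theorem holds for every law in $\mathcal P(v)$ if and only if $\sum_k v_k/\sqrt k<\infty$. This is a statement about classes. We do not claim that convergence of $\sum_k w_k/\sqrt k$ is necessary for each individual law.

## 3. An application to max-stable random fields

In this section $T$ is a countable dense subset of $[0,1]^d$. Every upper bound applies, with the same constant, to any finite network of sites in $T$.

**Corollary 1.** *Let $0<\alpha\le1$, and consider the extreme value laws for which $|G(t)-G(t')|\le|t-t'|^\alpha$ almost surely. If $d<2\alpha$, the conclusion of Theorem 1(iii) holds for each of them. If $d>2\alpha$, the minimax risk over this class, for the loss of Theorem 2, has exact order $n^{-\alpha/d}$ and is attained by (2.1).*

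For the Brown–Resnick models we can locate the threshold for each individual law. Let $0<H\le1$. Let $B$ be a continuous centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $E\{B(t)-B(t')\}^2=|t-t'|^{2H}$, and put $W(t)=B(t)-|t|^{2H}/2$. The Brown–Resnick field [14] is
$$G(t)=\max_{i\ge1}\{W_i(t)-\log\Gamma_i\}, \tag{3.1}$$
where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process and the $W_i$ are independent copies of $W$, independent of the $\Gamma_i$. The case $H=1$ is the storm model of Smith [18]. Set
$$(\alpha,L_n)=(H,\sqrt{\log n})\ \text{ if }H<1,\qquad(\alpha,L_n)=(2,1)\ \text{ if }H=1.$$

For unknown margins, let $R_i(t)$ be the rank of $X_i(t)$ among $X_1(t),\dots,X_n(t)$. Define $\hat A^R_\lambda$ by (2.1), with $G_i(t)$ replaced by $\hat G_i(t)=\Lambda^{-1}\{R_i(t)/(n+1)\}$.

**Theorem 3.** *Let $G$ be given by (3.1), and let $\lambda:S\to S$ be any deterministic weight function. Put $\Delta_n(s)=\log\hat A_{\lambda(s)}(s)-\log A(s)$.*

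(i) *The process $\sqrt n\,\Delta_n$ converges weakly to a tight limit in $\ell^\infty(S)$ if and only if $d<2\alpha$.*

(ii) *If $d>2\alpha$, then $\sup_s|\Delta_n(s)|=O_p(n^{-\alpha/d}L_n)$. Moreover, for some $c>0$,*
$$P\Big\{\sup_s|\Delta_n(s)|\ge c\,n^{-\alpha/d}/L_n\Big\}\to1.$$

(iii) *For all $d$ and $H$,*
$$\sup_{s,\lambda\in S}|\log\hat A^R_\lambda(s)-\log\hat A_\lambda(s)|=O_p(n^{-1/2}).$$
*Hence the rank-based estimator is uniformly $\sqrt n$-consistent on the logarithmic scale if $d<2\alpha$, and it satisfies both bounds in (ii) if $d>2\alpha$.*

**Remark 4.** The functional limit theorem thus holds for the Smith model in dimensions one to three. It fails for the Brownian case $H=1/2$ on an interval, and for every $H<1$ in the plane. The lower bound in (ii) concerns the CFG estimator only. We do not determine the exact rate when $d=2\alpha$, nor a limit law for the rank-based process.

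## Appendix A.

Write $P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. The constants $c,C>0$ may change from line to line.

We use the following result [20, Theorems 2.4.3, 2.5.2, 2.6.7 and 2.14.1]. A pointwise separable VC-subgraph class $\mathcal H$ of index $V$, with a square-integrable envelope $e$, is Glivenko–Cantelli and Donsker, and
$$E\sup_{h\in\mathcal H}|\mathbb G_nh|\le C\sqrt V\,\|e\|_2. \tag{A.1}$$
Our classes are pointwise separable, because rational vectors are dense in each open face of $S$.

**Lemma 1.** *For $z\in\mathbb R^k$ and $a\in[-\infty,\infty)^k$ with at least one finite entry, let $M_a(z)=\max_m(z_m+a_m)$. The functions $(z,z')\mapsto M_a(z)-M_{a'}(z')$ form a VC-subgraph class of index at most $32k$.*

**Proof.** Fix $N=32k$ points $(z_i,z_i',y_i)$. Replacing entries $-\infty$ by sufficiently negative numbers changes no value at these points, so we may take $a,a'\in\mathbb R^k$.

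Let $m_i(a)$ be the smallest index maximizing $z_{im}+a_m$. We claim that the pattern $(m_i(a))_{i\le N}$ is determined by the number of times each index occurs in it. Suppose that $a$ and $\tilde a$ give the same counts. Sum over $i$ the inequalities
$$z_{i,m_i(a)}+a_{m_i(a)}\ge z_{i,m_i(\tilde a)}+a_{m_i(\tilde a)}.$$
The terms in $a$ cancel, leaving $\sum_iz_{i,m_i(a)}\ge\sum_iz_{i,m_i(\tilde a)}$. By symmetry the reverse inequality holds too, so each displayed inequality is an equality. Hence $m_i(a)\le m_i(\tilde a)$ for all $i$, and symmetry proves the claim.

There are therefore at most $\binom{N+k-1}{k-1}\le(33e)^k$ patterns for $a$, and the same bound holds for $a'$. When both patterns are fixed, the conditions $y_i<M_a(z_i)-M_{a'}(z_i')$ are $N$ affine inequalities in $(a,a')\in\mathbb R^{2k}$. Such inequalities have at most $\sum_{j\le2k}\binom Nj\le(16e)^{2k}$ joint outcomes. In total, the subgraphs pick out at most $(528e^2)^{2k}<2^N$ subsets of the $N$ points. □

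**Proof of Theorem 1.** Fix $\epsilon>0$. On a common probability space, choose for each $j\ge0$ a $2^j$-factor approximation $G^{(j)}$ whose error $e_j=\sup_t|G(t)-G^{(j)}(t)|$ satisfies $\|e_j\|_2\le w_{2^j}+\epsilon2^{-j}$. Attach independent copies of these variables to the observations.

Interchanging two maxima gives
$$f_s(G^{(j)})=\max_m(Z_m+a_m),\qquad a_m=\max_t\{b_m(t)+\log s_t\}. \tag{A.2}$$
Also, $f_s$ is 1-Lipschitz for the supremum norm. By Lemma 1, the functions
$$h_{j,s}=f_s(G^{(j+1)})-f_s(G^{(j)}),\qquad s\in S,$$
form a VC-subgraph class of index at most $32\cdot2^{j+1}$, with envelope $e_j+e_{j+1}$. Thus (A.1) yields
$$E\sup_s|\mathbb G_nh_{j,s}|\le C\,2^{j/2}(w_{2^j}+\epsilon2^{-j})\qquad\text{for all }n. \tag{A.3}$$

Put $\varphi_s=f_s(G)-f_s(G^{(0)})$, and write $\varphi_t$ when $s$ is the unit mass at $t$. By (A.2), $f_s(G^{(0)})$ is a random variable not depending on $s$, plus a constant. Since $\sum_t\lambda_t=1$, that random variable cancels in (2.1), and
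$$\sqrt n\{\log\hat A_\lambda(s)-\log A(s)\}=\mathbb G_n\varphi_s-\sum_t\lambda_t\mathbb G_n\varphi_t. \tag{A.4}$$
The right side is the image of $(\mathbb G_n\varphi_s)_s$ under a linear map $\ell^\infty(S)\to\ell^\infty(S\times S)$ of norm at most two. It therefore suffices to study $\mathbb G_n\varphi_s$. For every $J\ge0$,
$$\Big|\varphi_s-\sum_{j<J}h_{j,s}\Big|\le e_J. \tag{A.5}$$

(i) Choose $J$ with $2^J\le n<2^{J+1}$. By (A.3) and (A.5),
$$E\sup_s|\mathbb G_n\varphi_s|\le C\sum_{j<J}2^{j/2}(w_{2^j}+\epsilon2^{-j})+2\sqrt n\,Ee_J\le C\sum_{j\le J}2^{j/2}w_{2^j}+C\epsilon.$$
By monotonicity, $2^{j/2}w_{2^j}\le2\sum_{2^{j-1}<k\le2^j}w_k/\sqrt k$. Apply (A.4) and let $\epsilon\downarrow0$.

(ii) For fixed $J$, the class $\{\sum_{j<J}h_{j,s}:s\in S\}$ is Glivenko–Cantelli. By (A.5) and the strong law,
$$\limsup_n\sup_s|(P_n-P)\varphi_s|\le2Ee_J\quad\text{almost surely}.$$
Now let $J\to\infty$.

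(iii) The hypothesis gives $\sum_j2^{j/2}w_{2^j}<\infty$. Hence $\varphi_s=\sum_jh_{j,s}$, with convergence uniform in $s$, both almost surely and in mean. By (A.3),
$$\sup_nE\sup_s\Big|\mathbb G_n\Big(\varphi_s-\sum_{j<J}h_{j,s}\Big)\Big|\le C\sum_{j\ge J}2^{j/2}(w_{2^j}+\epsilon2^{-j})\to0\qquad(J\to\infty).$$
Each finite sum is a Donsker class, so $(\mathbb G_n\varphi_s)_s$ is asymptotically tight. Its finite-dimensional distributions converge by the central limit theorem. The result follows from (A.4). □

**Proof of Theorem 2.** The upper bound in (i) is Theorem 1(i).

*Step 1: a family of laws in $\mathcal P(v)$.* Let $\mathcal B_j$ be the partition of $\Omega=\{0,1\}^{\mathbb N}$ into $2^j$ cells according to the first $j$ digits. Put $\delta_j=v_{2^{j+1}-1}/2$ for $j\ge1$. For a given $J\ge1$, set $d_j=\delta_j-\delta_{j+1}$ for $j<J$ and $d_J=\delta_J$. Let $\mathcal G_J$ be the finite family of functions
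$$g=\sum_{j=1}^Jd_j1_{D_j},\qquad D_j\text{ a union of cells of }\mathcal B_j.$$
Then $0\le g\le\delta_1\le1/2$, and $g$ varies by at most $\delta_j$ on each cell of $\mathcal B_{j-1}$. Summation by parts and monotonicity give
$$\sum_{j=1}^Jd_j2^{j/2}\ge c\sum_{j=1}^J\delta_j2^{j/2}\ge c\sum_{k=3}^{2^{J+2}-2}\frac{v_k}{\sqrt k}. \tag{A.6}$$

Take for $T$ the disjoint union of all the $\mathcal G_J$ and one extra coordinate $o$, which represents the zero function. Let $\nu$ be a probability measure on $\Omega$ that charges every cell. Take unit-rate Poisson points $\Gamma_i$, marks $\tau_i\sim\nu$ and fair signs $\varepsilon_i$, all independent, and define
$$G(g)=\max_i\big[\log\{1+\varepsilon_ig(\tau_i)\}-\log\Gamma_i\big],\qquad g\in T. \tag{A.7}$$
This vector is max-stable. Its margins are standard Gumbel for every $\nu$, because $E\{1+\varepsilon g(\tau)\}=1$.

To bound its widths, group the terms in (A.7) by their sign and by the cell of $\mathcal B_{j-1}$ containing their mark. In each of the $2^j$ groups, replace the marks by one fixed point of the cell. The result is a $2^j$-factor approximation with error at most $2\delta_j$. Thus $w_k\le v_{2^{j+1}-1}\le v_k$ for $2^j\le k<2^{j+1}$. The one-factor approximation $-\log\Gamma_1$ gives $w_1\le2\delta_1\le v_1$. So the law belongs to $\mathcal P(v)$.

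Let $s_g$ put mass $1/2$ on each of $o$ and $g$. Then
$$2A_\nu(s_g)=E\max\{1,1+\varepsilon g(\tau)\}=1+\tfrac12\int g\,d\nu. \tag{A.8}$$
Maximizing over $g\in\mathcal G_J$, we obtain for any two measures $\nu,\nu'$
$$\sup_s|\log A_\nu(s)-\log A_{\nu'}(s)|\ge\frac15\sum_{j=1}^Jd_j\sum_{D\in\mathcal B_j}|\nu(D)-\nu'(D)|. \tag{A.9}$$

Finally, $1/2\le1+\varepsilon g\le3/2$, so only the first $M=\#\{i:\Gamma_i\le3\Gamma_1\}$ terms can contribute to (A.7). The variable $M$ is geometric with mean 3 and is independent of the marks.

*Step 2: the lower bound in (i).* Choose $J$ with $n<2^J\le2n$. Give the masses of the cells of $\mathcal B_J$ the Dirichlet$(1,\dots,1)$ prior, and let $\nu$ be uniform within each cell.

Reveal, for every observation, all the $\Gamma_i$, all the signs and the first $M$ marks. These variables determine the data. They contain $N$ independent draws from $\nu$, where $EN=3n$ and hence $P(N\le6n)\ge1/2$.

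On the event $N\le6n$, the posterior law of $\nu(D)$ for $D\in\mathcal B_j$ is Beta$(a,b)$ with
$$a\ge2^{J-j},\qquad b\ge2^{J-1},\qquad a+b\le7\cdot2^J.$$
Its variance is therefore at least $c2^{-j}/n$. Its density is log-concave, and so is bounded by the reciprocal of the standard deviation. If $\nu'$ is a second, conditionally independent draw from the posterior, it follows that
$$E|\nu(D)-\nu'(D)|\ge c\sqrt{2^{-j}/n}. \tag{A.10}$$

For any estimator $\hat a$, the pairs $(\hat a,\nu)$ and $(\hat a,\nu')$ have the same law. By the triangle inequality, (A.9), (A.10) and (A.6), the Bayes risk of $\hat a$ is at least
$$\frac12E\sup_s|\log A_\nu(s)-\log A_{\nu'}(s)|\ge\frac c{\sqrt n}\sum_{j=1}^Jd_j2^{j/2}\ge\frac c{\sqrt n}\sum_{k=3}^{n+2}\frac{v_k}{\sqrt k}\ge c\,\frac{v_3}{v_1}\,r_n(v).$$

*Step 3: proof of (ii).* Let $\nu$ be uniform on $\Omega$, and fix $J$. For a $\mathcal B_J$-measurable function $h$ with $\int h\,d\nu=0$, put $\Sigma_h=\sum_{i\le M}h(\tau_i)$. Then $E\Sigma_h\Sigma_{h'}=3\int hh'\,d\nu$.

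Replacing $\nu$ by $(1+\theta h)\nu$ multiplies the likelihood by $\prod_{i\le M}\{1+\theta h(\tau_i)\}$. Differentiate the identity $E\log\hat A_\lambda(s_g)=\log A(s_g)$ at $\theta=0$. This is permitted because $M$ is geometric and the summand in (2.1) is bounded. Using (A.8), we get
$$E\Big[\Sigma_h\Big\{f_{s_g}(G)-\sum_t\lambda_t(s_g)G(t)\Big\}\Big]=\frac{\int gh\,d\nu}{2+\int g\,d\nu},\qquad g\in\mathcal G_J.$$

Let $(\zeta_g,\eta(h))$ be the joint Gaussian limit of $\sqrt n\{\log\hat A_{\lambda(s_g)}(s_g)-\log A(s_g)\}$ and $\mathbb G_n\Sigma_h$. Write $\bar g=g-\int g\,d\nu$. The covariances above show that
$$E(\zeta_g\mid\eta)=\frac{\eta(\bar g)}{3(2+\int g\,d\nu)}.$$
By Jensen's inequality,
$$E\max_{g\in\mathcal G_J}|\zeta_g|\ge\frac2{15}\sum_{j=1}^Jd_j\sum_{D\in\mathcal B_j}E\,\eta(\bar1_D)_+\ge c\sum_{j=1}^Jd_j2^{j/2}.$$
By (A.6), this tends to infinity with $J$. The variances of the $\zeta_g$ are uniformly bounded, since $\operatorname{osc}_TG\le\log3$. Gaussian concentration then gives $\max_{g\in\mathcal G_J}|\zeta_g|\to\infty$ in probability. Let first $n\to\infty$ and then $J\to\infty$. □

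**Proof of Corollary 1.** By (2.3), $w_k\le Ck^{-\alpha/d}$. Theorem 1 gives the limit theorem and the upper bound.

For the lower bound, let $n<2^J\le2n$. Choose $2^J$ disjoint balls of radius $r\le1$, where $r\asymp n^{-1/d}$, with centers $t_m\in T$. Choose also a site $t_0\in T$ outside all the balls. In (A.7), let the marks take values in $\{1,\dots,2^J\}$, and replace $g(\tau)$ by $\frac12(r^\alpha-|t-t_\tau|^\alpha)_+$. The resulting field satisfies the Hölder condition.

If $s$ is uniform on $\{t_0\}\cup\{t_m:m\in D\}$, then
$$(|D|+1)A_\nu(s)=1+r^\alpha\nu(D)/4.$$
Consequently $\sup_s|\log A_\nu-\log A_{\nu'}|\ge cr^\alpha\sum_m|\nu\{m\}-\nu'\{m\}|$. The argument of Step 2, using (A.10) with $j=J$, bounds the Bayes risk below by $cr^\alpha$. □

**Proof of Theorem 3.** Constants may now depend on $d$ and $H$. We use the continuous version of $G$, together with two standard facts [7,14].

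(a) Under the measure with density $e^{W(t)}$, the field $W(\cdot)-W(t)$ has the law of $W(\cdot-t)$.

(b) The term of (3.1) that attains the maximum at $t$ has, after subtraction of $G(t)$, the law of $W(\cdot-t)$.

*Step 1: increments.* By (b), $P\{G(t)-G(t')>y\}\le P\{-W(t'-t)>y\}$. Hence, on bounded sets, $G(t)-G(t')$ has sub-Gaussian norm at most $C|t-t'|^H$. Chaining [20, Theorem 2.2.4] gives, for every cube $Q$ of side $\delta\le3$,
$$P(\operatorname{osc}_QG>y)\le2\exp(-cy^2/\delta^{2H}). \tag{A.11}$$
In particular, $G$ is Hölder continuous of every order below $H$, with a square-integrable Hölder constant. By [19, Example 19.7],
$$\{G(t):t\in T\}\text{ is a Donsker class}. \tag{A.12}$$

*Step 2: widths.* From (2.3) and (A.11), $w_k\le Ck^{-H/d}\sqrt{\log(2k)}$.

When $H=1$ we can do better. In that case $B(t)=\langle N,t\rangle$ with $N$ standard normal, so $u(t)=G(t)+|t|^2$ is the sum of a convex function and $|t|^2/2$. Its convex conjugate $u^*$ is therefore finite and has a 1-Lipschitz gradient. If $y$ is a subgradient of $u$ at $t$, then for every $y'$,
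$$0\le u(t)-\{\langle y',t\rangle-u^*(y')\}=u^*(y')-u^*(y)-\langle y'-y,t\rangle\le|y'-y|^2/2.$$
For $t\in[0,1]^d$ we have $|y|\le L:=\operatorname{osc}_{[-1,2]^d}u$, and $L$ has all moments by (A.11).

Let $l$ be the largest integer with $(2l-1)^d\le k$. Let the $y_m$ be the points whose coordinates lie in $\{\tan(\pi i/2l):|i|<l\}$. Rounding each coordinate toward zero shows that $\min_m|y-y_m|\le Ck^{-1/d}(1+|y|^2)$. Now take
$$Z_m=-u^*(y_m),\qquad b_m(t)=\langle y_m,t\rangle-|t|^2.$$
The approximation error is at most $Ck^{-2/d}(1+L^2)^2$, so $w_k\le Ck^{-2/d}$.

Theorem 1 now gives sufficiency in (i) and the upper bound in (ii).

*Step 3: reduction of the lower bounds.* Let $G^*=\max_{[0,1]^d}G$ and $Q_0=[1/4,3/4]^d$. Let $\pi_0$ be the probability that $G^*$ is attained in $Q_0$.

We first check that $\pi_0>0$. The shape $W_i$ of the term attaining $G^*$ has a law equivalent to that of $W$. It is therefore enough that $W$ attain its maximum over $[0,1]^d$ in $Q_0$ with positive probability. For $H=1$, this happens when $N\in Q_0$. For $H<1$, it follows by adding a large smooth bump supported in $Q_0$, which is a Cameron–Martin shift.

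Define
$$q(h)=P\Big\{\sup_{t\in[-1/4,1/4]^d}W(t)\le h\Big\}.$$
By (b), $P\{G(t)\ge G^*-h\}\le q(h)$ for $t\in Q_0$. For a finite set $K\subset Q_0$, put
$$\phi_K=\Big(\max_{t\in K}G(t)+h-G^*\Big)_+\in[0,h].$$
Then $P\phi_K\le|K|\,h\,q(h)$.

Let $K$ consist of one maximizer in $Q_0$ from each observation that has one. Then $|K|\le n$, and $P_n\phi_K\ge\pi_0h/2$ with probability tending to one. If
$$n\,q(h)\le\pi_0/4, \tag{A.13}$$
it follows that $(P_n-P)\phi_K\ge\pi_0h/4$ with probability tending to one.

Approximate $K$ and $[0,1]^d$ by nested finite subsets of $T$. This expresses $\phi_K$ as a pointwise limit of $[0,h]$-valued functions of the form $f_s-f_{s'}+\text{constant}$. So, under (A.13) and with probability tending to one, there exist $s,s'\in S$ such that
$$\operatorname{var}(f_s-f_{s'})\le h^2,\qquad(P_n-P)(f_s-f_{s'})\ge\pi_0h/5. \tag{A.14}$$

*Step 4: estimates of $q$.* Suppose first that $H=1$. For small $h$, the event defining $q(h)$ forces every coordinate of $N$ to be at most $\sqrt{2h}$ in absolute value. Hence $q(h)\le Ch^{d/2}$, and (A.13) holds with $h=cn^{-2/d}$.

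Suppose next that $d=1$ and $H=1/2$. The two sides of $W$ are independent Brownian motions with drift, and each stays below $h$ with probability at most $Ch$. Hence (A.13) holds with $h=cn^{-1/2}$.

For general $H<1$, take a small $\delta>0$. Let $\mathcal L=\delta\mathbb Z^d\cap[-1/4,1/4]^d$ and $\mathcal L_+=\mathcal L\cap[0,1/4]^d$. Put
$$p_0=P\{W<0\text{ on }\mathcal L\setminus\{0\}\}.$$
Decomposing according to the position of the maximum and using (a), we find
$$E\max_{[0,1]^d}e^W\ge\sum_{t\in\mathcal L_+}P\{W(t'-t)<0\text{ for all }t'\in\mathcal L_+\setminus\{t\}\}\ge|\mathcal L_+|\,p_0.$$
The left side is finite, so $p_0\le C\delta^d$.

Let $\psi$ be smooth and supported in $(-1,1)^d$, with $\psi(0)=1$, and put $\kappa(t)=2h\{\psi(t/\delta)-1\}$. The spectral density of $B$ is proportional to $|\xi|^{-d-2H}$, so the Cameron–Martin norm of $\kappa$ satisfies
$$\|\kappa\|^2=Ch^2\delta^{-2H}\int|\hat\psi(\xi)|^2|\xi|^{d+2H}\,d\xi.$$
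If $W\le h$ on $\mathcal L$, then $W+\kappa<0$ on $\mathcal L\setminus\{0\}$. The Cameron–Martin formula and Hölder's inequality therefore give, for every $\rho>1$,
$$q(h)\le p_0^{1-1/\rho}\exp\{(\rho-1)\|\kappa\|^2/2\}.$$
With $\rho=\log(1/\delta)$ and $h=\delta^H/\sqrt\rho$, this becomes $q(h)\le C\delta^d$. Taking $\delta$ to be a small multiple of $n^{-1/d}$, we see that (A.13) holds with $h\asymp n^{-H/d}/\sqrt{\log n}$.

*Step 5: completion of (i) and (ii).* We have
$$\sqrt n\,\Delta_n(s)=\mathbb G_nf_s-\sum_t\lambda_t(s)\mathbb G_nG(t).$$
By (A.12), the last term is asymptotically tight in $\ell^\infty(S)$. If $d>2\alpha$, Step 4 provides $h\asymp n^{-\alpha/d}/L_n$, which is of larger order than $n^{-1/2}$. The lower bound in (ii) then follows from (A.14).

If $d\ge2\alpha$, Step 4 provides $h\to0$ with $\sqrt n\,h$ bounded away from zero. Suppose that $\sqrt n\,\Delta_n$ converged to a tight limit. Then $(\mathbb G_nf_s)_s$ would be asymptotically tight with Gaussian finite-dimensional limits. It would therefore be asymptotically equicontinuous for the standard deviation semimetric [20, Example 1.5.10]. This contradicts (A.14).

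*Step 6: proof of (iii).* The supremum in (iii) is at most $2n^{-1}\sum_i\sup_t|\hat G_i(t)-G_i(t)|$. Put
$$U(t)=\Lambda(G(t)),\qquad\Xi=\sup_t\,[U(t)\{1-U(t)\}]^{-1}.$$

We first show that $E\Xi^\beta<\infty$ for every $\beta<1$. Since $G^*$ is a shifted Gumbel variable, $P\{\sup_t U(t)>1-x\}\le Cx$. For the lower tail, let $x$ be small, put $l=\log(1/x)$, and cover $[0,1]^d$ by cubes of side $l^{-2/H}$. On each cube, (A.11) shows that the oscillation of $G$ exceeds $1/l$ with probability at most $Cx$. At the center of the cube,
$$P\{G<\Lambda^{-1}(x)+1/l\}=\exp(-le^{-1/l})\le ex.$$
Hence $P\{\inf_t U(t)<x\}\le Cl^{2d/H}x$, which proves the claim.

Next consider the indicators $1\{U(t)\le x\}$, for $t\in T$ and $0\le x\le1$. On a small cube, bracket them by the indicators formed from the supremum and the infimum of $U$. By (A.11), the bracketing numbers of this class are polynomial in the inverse bracket size. For $1\le m\le\log_2n$, the bracketing maximal inequality [19, Lemma 19.36] then yields
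$$E\sup_{t,\ x\wedge(1-x)\le2^{-m}}|\mathbb G_n1\{U(t)\le x\}|\le C\big(\sqrt m\,2^{-m/2}+m/\sqrt n\big).$$
Multiplying by $2^{m/4}$ and summing over $m$ gives
$$D_n:=\sup_{t,x}\frac{|\mathbb G_n1\{U(t)\le x\}|}{\{x(1-x)\vee n^{-1}\}^{1/4}}=O_p(1).$$

Consider an observation with $\Xi_i\le n^{3/5}$, and write $x=U_i(t)$. Then
$$\frac{|R_i(t)/(n+1)-x|}{x(1-x)}\le(D_n+1)\,n^{-1/2}\,\Xi_i^{3/4}\le(D_n+1)\,n^{-1/20}.$$
The derivative of $\Lambda^{-1}$ at $x$ is at most $1/\{x(1-x)\}$. So, with probability tending to one, all such observations satisfy
$$\sup_t|\hat G_i(t)-G_i(t)|\le C(D_n+1)\,n^{-1/2}\,\Xi_i^{3/4}.$$
Because $E\Xi^{3/4}<\infty$, their total contribution to the average is $O_p(n^{-1/2})$.

For each remaining observation,
$$\sup_t|\hat G_i(t)-G_i(t)|\le\log(n+1)+\log\Xi_i\le C\log\Xi_i.$$
Since $E\Xi^\beta<\infty$ for all $\beta<1$, we have $E[\log\Xi\cdot1\{\Xi>n^{3/5}\}]=o(n^{-1/2})$. These observations therefore contribute $o_p(n^{-1/2})$. □
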